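# Error Probability Bounds for Balanced Binary Relay Trees with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary detection in a balanced binary relay tree with $N$ sensors, in which every non-leaf node polls its two children in turn. Each link carries one query downward, from an alphabet of size $F$, and one reply upward, from an alphabet of size $D$. The observations are conditionally independent and identically distributed, their laws do not depend on $N$, and their log-likelihood ratio has a finite moment of some order greater than one. Without feedback, one-bit likelihood-ratio fusion is known to give an error probability $2^{-\Theta(\sqrt N)}$. We show that with one-bit replies and unrestricted queries, the optimal error probability $P_N$ satisfies
$$\log P_N^{-1}=\Theta\big(N^{\log_2\varphi}(\log N)^{-1/(4\varphi)}\big),$$
where $\varphi$ is the golden ratio. For general alphabets, the power of $N$ is $1-\Theta(1/(D\min\{D,F\}))$. The error probability decays exponentially if and only if $D\min\{D,F\}=\Omega(\log N)$. Thus, up to an additive constant, feedback halves the number of upward bits per link needed for exponential decay.

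## I. Introduction

A centralized detector has access to all the measurements in a network. A decentralized detector [1] works from short summaries, and its performance depends on how the summaries are routed. In the parallel architecture, the error probability decays exponentially in the number $N$ of sensors [2]. Exponential decay persists in trees of bounded height [3].

Trees of bounded degree behave differently. For the balanced binary relay tree with one-bit likelihood-ratio fusion, Gubner, Chong, and Scharf [4] proved that the error probability $P_N$ tends to $0$. Zhang, Pezeshki, Moran, Howard, and Chong [5] found that $\log P_N^{-1}$ has order $\sqrt N$. Kanoria and Montanari [6] showed that no choice of one-bit rules does better than $O(N^{0.585})$. For $D$-ary messages and node-independent rules satisfying irreducibility assumptions, they placed the power of $N$ between $1-O(1/D)$ and $1-e^{-O(D)}$. Other schemes for larger alphabets appear in [7]. In all of this work, messages travel only toward the root.

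Feedback has been studied mainly in networks of bounded height. In most parallel architectures that have been examined, it does not change the error exponent [8], [9]. Sharing decisions between two stages is considered in [9], [10], and interaction between two sensors in [11]. In a tall tree, information is lost at each of $\log N$ levels, so a gain that can be repeated at every level changes the power of $N$.

We determine the value of feedback in the balanced binary relay tree, for fixed independent sensors satisfying a moment condition and for protocols with one query and one reply per link. The rules may vary from node to node. There are two main results.

- With one-bit replies and unrestricted queries, the optimal power of $N$ is $\log_2\varphi\approx0.694$. We find the order of $\log P_N^{-1}$ up to constant factors, including a logarithmic correction (Theorem 1).
- With $D$ replies and $F$ queries, the power falls short of $1$ by $\Theta(1/(D\min\{D,F\}))$ (Theorem 4). The shortfall has order $1/D$ without feedback and $1/D^2$ with unrestricted feedback. The bounds are uniform in $D$ and $F$, and so they identify the alphabet sizes that permit exponential decay.

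Some of our tools have earlier sources. The product of the two logarithmic error probabilities is used as a potential in [6], and is related to the length–width inequality of Moore and Shannon [12]. Our scheme for large alphabets uses predictive and nonuniform quantization [13]. One converse uses a planar mixed-area inequality of the kind studied in [14].

Section II describes the model. Section III relates the error probabilities at consecutive levels. Section IV proves the main bounds, and Section V draws their asymptotic consequences. Section VI concludes.

## II. Problem Formulation

We test $H_0$ against $H_1$, with equal priors, on a balanced binary tree of height $k$ with $N=2^k$ leaves. The leaves are at level $0$, and only they make observations. Under $H_i$, the observations are independent with common law $\mathbb P_i$.

Throughout the paper, we assume that $\mathbb P_0$ and $\mathbb P_1$ are fixed, distinct, and mutually absolutely continuous. We also assume that $Y=\ln(d\mathbb P_1/d\mathbb P_0)$ satisfies
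$$\mathbb E_0|Y|^r+\mathbb E_1|Y|^r<\infty\quad\text{for some }r>1. \tag{1}$$
This covers Gaussian shifts and informative binary sensors with error probabilities in $(0,1)$.

Let $D\ge2$ and $1\le F\le\infty$. In a *$(D,F)$-protocol*, queries take at most $F$ values and replies take at most $D$ values.

- A leaf replies with a function of its query and its observation.
- A relay receives a query, selects one child, queries it, and receives its reply. It then queries the other child and receives the second reply. Finally, it replies to its parent. Each choice may depend on everything the relay has received so far.
- The fusion center acts as a relay with a fixed query. Its reply is the binary decision.

The case $F=1$ is the usual relay tree. Let $P_N=P_N(D,F)$ be the infimum of $\alpha+\beta$ over all such protocols, where $\alpha$ and $\beta$ are the Type I and Type II error probabilities. Randomization, even if shared, does not reduce $P_N$, because the random choices can be fixed at favorable values. We therefore consider deterministic protocols.

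We ask three questions.

- How fast does $P_N$ decay when the replies are single bits?
- How does the rate depend on $D$ and $F$?
- How large must the alphabets be for exponential decay?

A tree with eight binary sensors shows why feedback helps. Let the left subtree report $(x_1\wedge x_2)\vee(x_3\wedge x_4)$. If the report is $1$, ask the right subtree for the OR of its four bits. Otherwise, ask for their AND. Take the second reply as the decision. Under either hypothesis, a wrong decision requires at least three wrong sensors. For reliable sensors, three levels therefore multiply the logarithm of the error probability by about $3$, whereas the rate in [5] corresponds to a factor $\sqrt8$.

We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mathbb P_0$, $\mathbb P_1$, and $r$.

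## III. Evolution of Error Probabilities

A test *attains* $z=(A,B)\in(0,\infty)^2$ if $\alpha\le e^{-A}$ and $\beta\le e^{-B}$. For a given $D$, let $\mathcal R_k$ be the set of pairs attained by $(D,\infty)$-protocols of height $k$. Let $\mathcal C_n$ be the set attained by centralized tests on $n$ observations. We also use the coordinates
$$u=\tfrac12\ln(AB),\qquad m=\tfrac12\ln(A/B).$$

We begin with an outer bound and an inner bound that do not involve feedback.

*Proposition 1:* There is $C_0\ge1$ such that, if $(A,B)\in\mathcal C_n$ and $A\ge C_0n$, then $B\le C_0(n/A)^r$. The same holds with $A$ and $B$ exchanged.

*Proof:* Split the event that the test decides $H_1$ according to whether $Y_1+\dots+Y_n\le A/2$. By (1) and Markov's inequality,
$$1-e^{-B}\le1-\beta\le e^{A/2}\alpha+(2n/A)^r\,\mathbb E_1|Y|^r\le C(n/A)^r.$$
If $C_0$ is large, the right side is at most $1/2$, and then $B\le2C(n/A)^r$. The second statement is symmetric. ∎

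Hence $\mathcal C_n$ lies in the union of the square $[0,C_0n]^2$ and two tails, each of area at most $Cn$. On $\mathcal C_n$ we have $\min\{A,B\}\le C_0n$ and $AB\le Cn^2$.

*Proposition 2:* One-bit protocols without feedback can do the following.

(a) For $0<\varepsilon<1/2$, they can make both error probabilities at most $\varepsilon$ within $C+2\log\log\varepsilon^{-1}$ levels.

(b) For all large $k$, they attain at height $k$ every pair with $|m|\le0.33k$ and $u\le0.34k$.

*Proof:* Choose a leaf test with $\alpha+\beta<1$. By [4], likelihood-ratio fusion then drives both error probabilities to $0$, so both are at most $1/8$ after a constant number of levels. An AND level followed by an OR level changes a common bound $\varepsilon$ into $4\varepsilon^2$. Iteration gives (a).

For (b), we may increase $u$ to $0.34k$, so that $A,B\ge1$. Use $O(\log k)$ levels to reach $\varepsilon=2^{-k}/e$. Follow these by $i=\lceil\log A\rceil$ AND levels and $j=\lceil\log B\rceil$ OR levels. The total height is at most $0.68k/\ln2+O(\log k)\le k$, and
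$$\alpha\le2^j\varepsilon^{2^i}\le e^{-A},\qquad \beta\le(2^i\varepsilon)^{2^j}\le e^{-B}.$$
Any remaining levels forward the decision. ∎

Next we restrict what one additional level can achieve.

*Proposition 3:* Let $s_1=t_D=0$, and let $s_2,\dots,s_D,t_1,\dots,t_{D-1}\in(0,1)$. If $(A,B)\in\mathcal R_{k+1}$, then $\mathcal R_k$ contains at least one of the pairs
$$\big((1-s_j)A,\,(1-t_j)B\big),\quad 1\le j\le D,\qquad\qquad (s_{j+1}A,\,t_jB),\quad 1\le j<D. \tag{2}$$

*Proof:* Let $J$ be the first reply received by the root. Given $J=j$, the decision is that of a height-$k$ protocol on the other subtree. Denote its error probabilities by $(\alpha_j,\beta_j)$. Independence gives
$$\alpha=\sum_j\mathbb P_0(J=j)\alpha_j,\qquad \beta=\sum_j\mathbb P_1(J=j)\beta_j.$$
Replace each of these $D$ error pairs by a coordinatewise minimal member of the same list that lies below it. This increases neither $\alpha$ nor $\beta$. After relabeling, $\alpha_1\le\dots\le\alpha_D$ and $\beta_1\ge\dots\ge\beta_D$. Therefore
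$$\alpha_j\,\mathbb P_0(J\ge j)\le e^{-A},\qquad \beta_j\,\mathbb P_1(J\le j)\le e^{-B}. \tag{3}$$

Suppose that no pair in (2) belongs to $\mathcal R_k$. We show by induction that $\mathbb P_0(J\ge j)\ge e^{-s_jA}$, which is clear for $j=1$. If it holds for $j$, then (3) gives $\alpha_j\le e^{-(1-s_j)A}$. Our supposition forces $\beta_j>e^{-(1-t_j)B}$, and (3) now gives
$$\mathbb P_1(J\le j)<e^{-t_jB}. \tag{4}$$
For $j<D$, deciding $H_1$ when $J>j$ is a height-$k$ protocol on the first subtree. By (4) and our supposition, its Type I error probability exceeds $e^{-s_{j+1}A}$. This completes the induction. For $j=D$, inequality (4) reads $1<1$, a contradiction. ∎

For $D=2$, the pairs (2) have the form
$$z_1=(sA,tB),\qquad z_2=((1-s)A,B),\qquad z_3=(A,(1-t)B), \tag{5}$$
with $s,t\in(0,1)$. We call (5) a *split* of $z=(A,B)$. In this case, Proposition 3 has an approximate converse.

*Proposition 4:* If all three members of a split of $(A,B)$ belong to $\mathcal R_k$, then some protocol of height $k+1$ has $\alpha\le2e^{-A}$ and $\beta\le2e^{-B}$.

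*Proof:* Let $(\alpha_i,\beta_i)$ be the error probabilities of a protocol attaining $z_i$. Run the first protocol on the left subtree. On the right subtree, run the second protocol if the left reply is $1$, and the third otherwise. This choice is passed down in the queries. Output the right reply. Then $\alpha\le\alpha_1\alpha_2+\alpha_3$ and $\beta\le\beta_2+\beta_1\beta_3$. ∎

## IV. Error Probability Bounds

We first treat binary replies, for which we obtain the exact order. We then turn to general alphabets.

### A. Case I: Binary replies

Let $D=2$ and $F=\infty$. Put
$$\varphi=\frac{1+\sqrt5}{2},\qquad \ell=\ln\varphi=0.4812\ldots,\qquad \theta=\frac1{4\varphi}.$$
Since $1-\varphi^{-1}=\varphi^{-2}$, the split $s=t=\varphi^{-1}$ decreases $u$ by exactly $\ell$ in all three branches. This suggests growth by a factor $\varphi$ per level.

However, that split cannot be used everywhere. Along the third branch $A$ never decreases, so the construction would end with an extremely unbalanced demand on a single sensor. The split must adapt to $m$. The next proposition accounts for the cost of this adaptation in both directions. Let
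$$\tau_0=\min\{1/2,\ (r-1)/(r+1)\}.$$

*Proposition 5:* There are constants $k_0,C_1$ and functions $f_+,f_-$ on $\mathbb R$, with $f_\pm(0)=\ell$ and
$$f_-(\mu)\ge\ell-\tau_0|\mu|,\qquad f_+(\mu)\le\min\{\ell,\ \ell+0.01-|\mu|/2\}, \tag{6}$$
such that the potentials
$$V_k^\pm(z)=u-kf_\pm(m/k)+\theta\ln k$$
have the following properties for every $k\ge k_0$ and every $z\in(0,\infty)^2$.

(a) Some split of $z$ satisfies $V_k^-(z_i)\ge V_{k+1}^-(z)-C_1/k^2$ for $i=1,2,3$.

(b) Some split of $z$ satisfies $V_k^+(z_i)\le V_{k+1}^+(z)+C_1/k^2$ and $|m(z_i)-m(z)|\le C_1$ for $i=1,2,3$.

The proof is in Appendix A.

**Theorem 1.** *Under the assumptions of Section II, for all $N=2^k\ge2$,*
$$c\,\frac{N^{\log\varphi}}{(\log N)^{1/(4\varphi)}}\ \le\ \log P_N(2,\infty)^{-1}\ \le\ C\,\frac{N^{\log\varphi}}{(\log N)^{1/(4\varphi)}}.$$

*Proof:* Since $0<P_N<1$ for every $N$, it suffices to consider large $k$.

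We first prove the upper bound. By (6), $V_{k_0}^-\le u+\tau_0|m|+C$. For $A\ge B$,
$$u+\tau_0|m|=\tfrac{1+\tau_0}2\ln A+\tfrac{1-\tau_0}2\ln B.$$
Because $1+\tau_0\le r(1-\tau_0)$, Proposition 1 shows that this is bounded above on $\mathcal C_{2^{k_0}}$. The case $B\ge A$ is symmetric. Thus $V_{k_0}^-$ is bounded above on $\mathcal R_{k_0}$.

Propositions 3 and 5(a) give
$$\sup_{\mathcal R_{k+1}}V_{k+1}^-\le\sup_{\mathcal R_k}V_k^-+C_1/k^2.$$
Hence $V_k^-\le C$ on $\mathcal R_k$ for all $k\ge k_0$. A protocol with $\alpha+\beta<1$ attains $(A,A)$ for $A=\ln(\alpha+\beta)^{-1}$. It follows that $\ln A\le k\ell-\theta\ln k+C$, which is the upper bound.

For the lower bound, enlarge $k_0$ as needed below. Set $c_{k_0}=k_0\ell$ and $c_{k+1}=c_k+(C_1+1)/k^2$. This sequence is bounded. We claim that, for $k\ge k_0$,
$$|m|\le0.33k\ \text{ and }\ V_k^+(z)\le-c_k\quad\Longrightarrow\quad z\in\mathcal R_k. \tag{7}$$
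For $k=k_0$, the hypotheses give $u\le0$, and Proposition 2(b) applies.

Assume (7) for $k$, and let $z=(A,B)$ satisfy its hypotheses for $k+1$. If $u\le0.34(k+1)$, Proposition 2(b) applies again. Otherwise $f_+(m/(k+1))>0.34$, and (6) gives $|m|\le0.31(k+1)$. In particular, $A,B\ge e^{0.03k}$.

Let $z'=(A',B')=e^{1/k^2}z$. For large $k$, we have $A'\ge A+\ln2$ and $B'\ge B+\ln2$. Split $z'$ as in Proposition 5(b). Each member of the split satisfies
$$|m|\le0.31(k+1)+C_1\le0.33k,\qquad V_k^+\le-c_{k+1}+(C_1+1)/k^2=-c_k.$$
All three therefore belong to $\mathcal R_k$. Proposition 4 gives $z\in\mathcal R_{k+1}$, which proves (7).

Taking $m=0$ in (7), we obtain $P_N\le2\exp(-e^{-c_k}\varphi^kk^{-\theta})$. ∎

### B. Case II: General alphabets

We prove two upper bounds on $\log P_N^{-1}$. The first depends only on the reply alphabet, and the second on the product $DF$. We then construct a protocol whose shortfall in the power of $N$ has the same order.

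#### 1) The limit imposed by the replies

**Theorem 2.** *Under the assumptions of Section II, for all $N$, $D$, and $F\le\infty$,*
$$\log P_N(D,F)^{-1}\le CN\Big(\cos\frac{\pi}{2D+1}\Big)^{\log N}.$$

*Proof:* Put $\omega=\pi/(2D+1)$ and
$$\rho_i=\frac{\sin((i+2)\omega)}{2\cos\omega\,\sin((i+1)\omega)},\qquad 0\le i\le2D-1.$$
Then $\rho_0=1$ and $\rho_{2D-1}=0$. The identity $2\cos\omega\sin x=\sin(x+\omega)+\sin(x-\omega)$ gives
$$\rho_i(1-\rho_{i+1})=\frac1{4\cos^2\omega},\qquad 0\le i\le 2D-2.$$
In particular, the intermediate terms lie in $(0,1)$.

Apply Proposition 3 with $s_j=1-\rho_{2j-2}$ and $t_j=\rho_{2j-1}$. The product of the coordinates of every pair in (2) is $AB/(4\cos^2\omega)$. Therefore
$$\sup_{\mathcal R_{k+1}}AB\le4\cos^2\omega\ \sup_{\mathcal R_k}AB.$$
The supremum over $\mathcal R_0=\mathcal C_1$ is finite by Proposition 1. Iterate, and take $A=B=\ln(\alpha+\beta)^{-1}$. ∎

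#### 2) The limit imposed by queries and replies together

A *staircase* is a finite union of translates $z+[0,\infty)^2$, with $z\in[0,\infty)^2$, that meets both axes. Its *corners* are its minimal points. For a staircase $G$, let $\mathcal A(G)$ be the area of $[0,\infty)^2\setminus G$.

*Proposition 6:* Let $d\ge2$. If the staircases $G',G''$ have at most $d$ corners each, then their Minkowski sum satisfies
$$\mathcal A(G'+G'')\le(4-2/d)\max\{\mathcal A(G'),\mathcal A(G'')\}.$$

The proof is in Appendix B.

**Theorem 3.** *Under the assumptions of Section II, for all $N$, $D$, and finite $F$,*
$$\log P_N(D,F)^{-1}\le CN\Big(1-\frac1{2DF}\Big)^{(\log N)/2}.$$

*Proof:* Fix a protocol. For a node $v$ and a fixed query, let $q_i(j)$ be the probability under $H_i$ that $v$ replies $j$. Define $G_v$ as the set of $(A,B)\in[0,\infty)^2$ such that, for every query, some reply $j$ has
$$q_0(j)\ge e^{-A}/D,\qquad q_1(j)\ge e^{-B}/D.$$
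For a single query, this condition defines a staircase with at most $D$ corners. It meets both axes because, under each hypothesis, some reply has probability at least $1/D$, and this reply has positive probability under the other hypothesis. Every corner of an intersection of staircases shares its abscissa with a corner of one of them. Thus $G_v$ is a staircase with at most $DF$ corners.

Suppose that $v$ has $n$ leaves below it, and that $(A,B)\notin G_v$ with $A,B>0$. For some query, every reply has $q_0(j)<e^{-A}/D$ or $q_1(j)<e^{-B}/D$. Deciding $H_1$ exactly on replies of the first kind attains $(A,B)$. So, apart from the axes, the complement of $G_v$ lies in $\mathcal C_n$. By Proposition 1, its area is at most $Cn^2$. Its part within distance $\ln D$ of the axes has area at most $Cn\ln D$.

If $v',v''$ are the children of $v$, then
$$G_v\supseteq G_{v'}+G_{v''}+(\ln D,\ln D). \tag{8}$$
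To see this, fix a query to $v$ and a point in each child's staircase. Choose the corresponding reply of the child polled first. This determines the query to the other child, for which we also choose the corresponding reply. The probabilities of the two replies multiply, and together they determine the reply of $v$.

Let $S_i$ be the largest value of $\mathcal A(G_v)$ at level $i$, and put $\gamma=4-2/(DF)\ge3$. By (8) and Proposition 6,
$$S_i\le C4^i,\qquad S_{i+1}\le\gamma S_i+C2^i\ln D.$$
Let $i_0=\lceil\log D\rceil\le D$. Then $(4/\gamma)^{i_0}\le(1-1/(2D))^{-D}\le2$. For $k\ge i_0$, summing the geometric series gives
$$S_k\le C\gamma^{k-i_0}\big(4^{i_0}+2^{i_0}\ln D\big)\le C\gamma^k.$$

At the root, the reply $1$ has $q_0=\alpha$ and the reply $0$ has $q_1=\beta$. Hence $G_v$ excludes every point with both coordinates below $\ln(\alpha+\beta)^{-1}-\ln D$. For $k\ge i_0$, we conclude that
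$$\ln(\alpha+\beta)^{-1}\le\sqrt{S_k}+\ln D\le C\gamma^{k/2}.$$
For $k<i_0$, Proposition 1 gives $\ln(\alpha+\beta)^{-1}\le C_02^k\le C\gamma^{k/2}$ directly. ∎

#### 3) A predictive protocol

From now on, put
$$M=D\min\{D,F\}.$$
Suppose that the relays average real numbers in $[0,1]$. Uniform quantization can lose order $1/D$ at every level. With feedback, the first child's reply can instead serve as a prediction for the second child, which quantizes finely near the prediction and coarsely elsewhere. Individual predictions may be poor. However, the weighted sum of their squared errors over the whole tree is controlled by the variance of the inputs.

*Proposition 7:* Let the leaves of a tree of height $h\ge1$ hold arbitrary numbers in $[0,1]$. Suppose that $\eta=112\sqrt{h/M}\le1$. Using $D$ replies and $F$ queries, the root can compute their average with error at most $\eta$, for every input.

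*Proof:* Put $F'=\min\{D,F\}$, $\varepsilon=\eta/(4h)$, and $\lambda=\eta/72$. Divide $[0,1]$ into $F'$ closed intervals of equal length. A query names one of these intervals.

For each interval $I$, we define a quantizer $Q_I$. Inside $I$, it uses a grid of spacing at most $\varepsilon$. On either side of $I$, it uses points at distances $d_1,d_2,\dots$ from $I$, clipped to $[0,1]$, where
$$d_0=0,\qquad d_{i+1}=d_i+\varepsilon+\lambda d_i^2.$$
Numbers outside $I$ are rounded away from $I$. Thus
$$|Q_I(y)-y|\le\varepsilon+\lambda\operatorname{dist}(y,I)^2,\qquad \operatorname{dist}(y,I)\le\operatorname{dist}(Q_I(y),I). \tag{9}$$

The sequence $d_i$ reaches $\sqrt{\varepsilon/\lambda}$ within $1+1/\sqrt{\varepsilon\lambda}$ steps. While $0<d_i\le1$, each step decreases $1/d_i$ by at least $\lambda/2$. So at most $2/\sqrt{\varepsilon\lambda}$ further steps are needed. The number of quantization points is therefore at most
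$$\frac1{F'\varepsilon}+\frac6{\sqrt{\varepsilon\lambda}}+4\le\frac{4h}{F'\eta}+\frac{106\sqrt h}{\eta}\le\frac{4D}{112^2}+\frac{106D}{112}\le D.$$

The protocol is as follows. The root uses an arbitrary fixed interval. A non-leaf node $v$ with query $I_v$ sends $I_v$ to its left child $L$ and receives a number $\hat y_L$. It sends an interval containing $\hat y_L$ to its right child $R$ and receives $\hat y_R$. It then forms $y_v=(\hat y_L+\hat y_R)/2$. At a leaf, $y_v$ is the input. Every node other than the root replies $\hat y_v=Q_{I_v}(y_v)$.

Give node $v$ the weight $w_v=2^{-\operatorname{depth}(v)}$, and define
$$\delta_v=\operatorname{dist}(y_v,I_v),\qquad S=\sum_vw_v\delta_v^2,\qquad E=\sum_{v\ne\text{root}}w_v|\hat y_v-y_v|.$$
The value at the root differs from the true average by at most $E$. By (9),
$$E\le h\varepsilon+\lambda S. \tag{10}$$

For a non-leaf node, let $e_v=|\hat y_L-\hat y_R|/2$. Then $e_v^2=(\hat y_L^2+\hat y_R^2)/2-y_v^2$. Summing over the tree, we obtain
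$$\sum_{v\text{ non-leaf}}w_ve_v^2=\sum_{v\text{ leaf}}w_vy_v^2-y_{\text{root}}^2+\sum_{v\ne\text{root}}w_v(\hat y_v^2-y_v^2)\le1+2E.$$
The second inequality in (9) gives $\delta_L\le\delta_v+e_v$ and $\delta_R\le2e_v$. Hence
$$\tfrac12(\delta_L^2+\delta_R^2)\le\tfrac34\delta_v^2+\tfrac72e_v^2.$$
It follows that $S\le1+\frac34S+\frac72(1+2E)$, that is, $S\le18+28E$. Substitute this into (10) and use $28\lambda\le1/2$. The result is $E\le2h\varepsilon+36\lambda=\eta$. ∎

We can now combine the bounds.

**Theorem 4.** *Under the assumptions of Section II, there is an absolute constant $\kappa$ such that, for all $N=2^k$, $D\ge2$, and $1\le F\le\infty$,*
$$c\,N^{1-\kappa/M}\ \le\ \log P_N(D,F)^{-1}\ \le\ C\,N^{1-1/(4M)},\qquad M=D\min\{D,F\}.$$
*The constants $c,C$ do not depend on $N$, $D$, or $F$.*

*Proof:* If $F\le D$, the upper bound follows from Theorem 3. If $F>D$, it follows from Theorem 2 and the inequality $\cos(\pi/(2D+1))\le e^{-1/(2D^2)}$.

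For the lower bound, take $\kappa=4\cdot10^6$. By Proposition 2(a), a constant number $k_1$ of levels suffices to make both error probabilities at most $2^{-8}$. If $M<2\cdot10^6$ or $k\le k_1$, the claim follows from $P_N\le P_1<1$.

Otherwise, let $h=\lfloor10^{-6}M\rfloor\ge2$. Divide the remaining levels into blocks of height $h$, with a possibly shorter block at the top. In each block, use Proposition 7 to estimate the average of the $n$ input bits within $1/8$. Compare the estimate with $1/2$ to obtain the output bit.

The output is wrong only if at least $3n/8$ inputs are wrong. If each input is wrong with probability at most $\varepsilon\le2^{-8}$, the output is wrong with probability at most
$$2^n\varepsilon^{3n/8}\le\varepsilon^{n/4}.$$
Every full block has $n\ge4$, so the condition $\varepsilon\le2^{-8}$ holds at the input of every block. There are at most $k/h+1$ blocks. Hence
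$$\log P_N^{-1}\ge c\,2^{k-k_1}4^{-k/h-1}\ge cN^{1-2/h},$$
and $2/h\le\kappa/M$. ∎

## V. Asymptotic Rates

The assumptions of Section II remain in force.

### A. Exponential decay

We now allow $D$ and $F$ to depend on $N$.

*Corollary 1:* We have $\log P_N^{-1}=\Theta(N)$ if and only if $D\min\{D,F\}=\Omega(\log N)$. Equivalently,
$$\log D\ge\tfrac12\log\log N-O(1)\qquad\text{and}\qquad\log D+\log F\ge\log\log N-O(1).$$

*Proof:* By Theorem 4, the ratio $(\log P_N^{-1})/N$ lies between $c\,2^{-\kappa(\log N)/M}$ and $C\,2^{-(\log N)/(4M)}$. ∎

Each link must therefore carry about $\log\log N$ bits in total. Feedback allows half of these bits, and no more, to travel downward.

*Corollary 2:* If $D\min\{D,F\}/\log N\to\infty$, then $N^{-1}\ln P_N^{-1}$ converges to the centralized Chernoff exponent
$$C^*=-\min_{0\le s\le1}\ln\mathbb E_0e^{sY}.$$

*Proof:* No test has a larger exponent [15]. Fix $\varepsilon>0$. Choose a finite partition of the observation space whose Chernoff exponent is at least $C^*-\varepsilon$. Its log-likelihood ratio is bounded. After rescaling, Proposition 7 with $h=\log N$ lets the root compute the average of these log-likelihood ratios within $\varepsilon$, for all large $N$. Decide according to the sign of the estimate. Chernoff's bound makes each error probability at most $e^{-N(C^*-2\varepsilon)}$. ∎

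### B. Bounded feedback

Theorem 1 places no limit on the queries. Its power of $N$ can be approached with a query alphabet that does not grow with $N$.

*Corollary 3:* For every $\delta>0$, there is a finite $F$ such that $\log P_N(2,F)^{-1}=\Omega(N^{\log\varphi-\delta})$.

*Proof:* Let $n=2^h$ with $h$ large. Consider binary sensors that are wrong with probability $1/n$ under each hypothesis. By adding noise, they can simulate sensors that are wrong with probability $1/4$. Apply Theorem 1 to the latter and fix the added noise. This gives a deterministic protocol of height $h$ with $\alpha+\beta\le\exp(-c\varphi^h/h)$.

An input with $w$ wrong bits has probability at least $n^{-w}/4$. So this protocol errs only on inputs with at least $w_h=c\varphi^h/h^2$ wrong bits, for a smaller constant $c$. Each of its queries is determined by at most $h$ earlier replies, one for each ancestor. Thus $F=2^h$ suffices.

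Use a constant number of levels to reach error probabilities at most $2^{-n}$, and then stack copies of this protocol. Each layer of copies changes an error bound $\varepsilon\le2^{-n}$ into $2^n\varepsilon^{w_h}\le\varepsilon^{w_h-1}$. The resulting power of $N$ is at least $\log(w_h-1)/h$, which tends to $\log\varphi$. ∎

## VI. Conclusion

Feedback changes the decay rate of the error probability in a balanced binary relay tree. For fixed sensors satisfying (1), one-bit replies with unrestricted queries give the power $\log\varphi$, with a correction $(\log N)^{-1/(4\varphi)}$. For larger alphabets, feedback reduces the shortfall in the power from order $1/D$ to order $1/D^2$.

Several questions remain. We have not found the exact power for $D\ge3$, and we have made no attempt to optimize $\kappa$. Our converses concern one query and one reply per link, so they do not cover replies divided among several rounds. Finally, the constants depend on the sensors, which leaves open the value of feedback for the asymptotically crummy sensors considered in [5].

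## Appendix A: Proof of Proposition 5

*Linear potentials.* For $\tau\in(-1,1)$, put $p=(1+\tau)/2$ and $q=(1-\tau)/2$, so that $u+\tau m=p\ln A+q\ln B$. In the three branches of (5), this quantity changes by
$$L_1=p\ln s+q\ln t,\qquad L_2=p\ln(1-s),\qquad L_3=q\ln(1-t).$$
Let $g(x)=-\ln(1-e^{-x})$, which decreases from $\infty$ to $0$. Let $\Lambda=\Lambda(\tau)$ be the unique positive solution of
$$\Lambda=p\,g(\Lambda/p)+q\,g(\Lambda/q). \tag{11}$$
The function $\Lambda$ is smooth and even, and $\Lambda(0)=\ell$. The split
$$s_\tau=1-e^{-\Lambda/p},\qquad t_\tau=1-e^{-\Lambda/q}$$
has $L_1=L_2=L_3=-\Lambda(\tau)$.

Put $\psi(x)=xg(1/x)$. With $y=1/x$, we have
$$\psi'(x)=g(y)-yg'(y)>0,\qquad \psi''(x)=y^3g''(y)>0.$$
Equation (11) says that $\psi(x_1)+\psi(x_2)=1$, where $x_1=p/\Lambda$ and $x_2=q/\Lambda$. Differentiate this twice with respect to $\tau$, and use $(\Lambda x_i)''=0$. We obtain
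$$\Lambda''\sum_{i=1}^2x_i\psi'(x_i)=\Lambda\sum_{i=1}^2\psi''(x_i)(x_i')^2.$$
The derivatives $x_i'$ are not both zero, since $x_1/x_2=p/q$. Hence $\Lambda''>0$.

At $\tau=0$, we have $x_i=|x_i'|=1/(2\ell)$. Moreover, $g(2\ell)=\ell$, $g'(2\ell)=-1/\varphi$, and $g''(2\ell)=1$. Thus $\psi'(x_i)=\sqrt5\,\ell$ and $\psi''(x_i)=8\ell^3$, which gives
$$\Lambda''(0)=4\ell^2/\sqrt5.$$

The split $(s_\tau,t_\tau)$ changes $m$ by
$$b_1=\tfrac12\ln(s_\tau/t_\tau),\qquad b_2=\tfrac12\ln(1-s_\tau),\qquad b_3=-\tfrac12\ln(1-t_\tau).$$
Let $(\pi_1,\pi_2,\pi_3)$ be the probability vector proportional to $(1,\ (1-s_\tau)/s_\tau,\ (1-t_\tau)/t_\tau)$, and put $\sigma(\tau)=\sum_i\pi_ib_i^2$. This function is smooth and even. At $\tau=0$, we have $(b_1,b_2,b_3)=(0,-\ell,\ell)$ and $\pi_2=\pi_3=1/(\varphi\sqrt5)$. Consequently,
$$\frac{\sigma(0)}{2\Lambda''(0)}=\frac1{4\varphi}=\theta. \tag{12}$$

*The profiles.* Fix $0<\mu_0<\min\{0.02,\Lambda'(\tau_0)\}$. Choose smooth, odd, nondecreasing functions $\xi_+,\xi_-$ with the following properties:

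- $\xi_\pm(\mu)=\mu\pm\mu^3$ near $0$;
- $\xi_-(\mu)\le\mu\le\xi_+(\mu)$ on $[0,\mu_0]$;
- both are constant on $[\mu_0,\infty)$, and $\xi_+(\mu_0)=\Lambda'(1/2)$.

Define
$$\chi_\pm=(\Lambda')^{-1}\circ\xi_\pm,\qquad f_\pm(\mu)=\ell-\int_0^\mu\chi_\pm.$$
Then $|\chi_-|\le\tau_0$ and $|\chi_+|\le1/2$, with $\chi_+=1/2$ on $[\mu_0,\infty)$. This proves (6).

Consider the even functions
$$\Delta_\pm(\mu)=\Lambda(\chi_\pm(\mu))-f_\pm(\mu)-\mu\chi_\pm(\mu).$$
They satisfy $\Delta_\pm(0)=0$ and $\Delta_\pm'=(\xi_\pm-\mu)\chi_\pm'$. So $\pm\Delta_\pm$ is nondecreasing on $[0,\infty)$ and is asymptotic to $\mu^4/(4\Lambda''(0))$ at $0$. Therefore
$$\pm\Delta_\pm(\mu)\ge c\min\{\mu^4,1\}. \tag{13}$$

*One step.* Fix a sign and omit it from the notation. Given $z$, put $\mu=m/k$ and $\tau=\chi(\mu)$. All error terms below are uniform in $z$, because $|\tau|\le1/2$ and $\chi'$ has compact support.

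For a split within $O(1/k)$ of $(s_\tau,t_\tau)$, Taylor's theorem in $m$ gives
$$V_k(z_i)-V_k(z)=L_i+\frac{\chi'(\mu)}{2k}b_i^2+O(k^{-2}).$$
At $(s_\tau,t_\tau)$, the derivative of $(s,t)\mapsto(L_1,L_2,L_3)$ is
$$(\dot s,\dot t)\longmapsto\Big(\frac{p\dot s}{s_\tau}+\frac{q\dot t}{t_\tau},\ -\frac{p\dot s}{1-s_\tau},\ -\frac{q\dot t}{1-t_\tau}\Big).$$
This is an isomorphism onto the plane orthogonal to $(\pi_1,\pi_2,\pi_3)$, and its inverse is uniformly bounded. The vector with entries $\sigma(\tau)-b_i^2$ lies in that plane. For large $k$, we can therefore move the split by $O(1/k)$ so that, for all three values of $i$,
$$V_k(z_i)-V_k(z)=-\Lambda(\tau)+\frac{\chi'(\mu)\sigma(\tau)}{2k}+O(k^{-2}).$$
These splits remain in a compact subset of $(0,1)^2$, so they change $m$ by a bounded amount.

Taylor's theorem in $k$ gives
$$V_k(z)-V_{k+1}(z)=f(\mu)+\mu\chi(\mu)-\frac{\mu^2\chi'(\mu)}{2k}-\frac\theta k+O(k^{-2}).$$
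Adding the last two equations, we obtain
$$V_k(z_i)-V_{k+1}(z)=-\Delta(\mu)+\frac{T(\mu)}k+O(k^{-2}),$$
where
$$T(\mu)=\tfrac12\chi'(\mu)\big(\sigma(\chi(\mu))-\mu^2\big)-\theta.$$
The function $T$ is smooth, even, and bounded, and $T(0)=0$ by (12). Hence $|T(\mu)|\le C\nu$, where $\nu=\min\{\mu^2,1\}$. Finally, $-c\nu^2+C\nu/k\le C^2/(4ck^2)$. Together with (13), this proves (a) for the minus sign and (b) for the plus sign. ∎

## Appendix B: Proof of Proposition 6

The lower boundary of the convex hull of a staircase $G$ is a polygonal line from the vertical axis to the horizontal axis. Write its edges as $(x_i,-y_i)$, with $x_i,y_i>0$ and $y_i/x_i$ decreasing. For two staircases, define
$$\langle G',G''\rangle=\sum_{i,j}x_i'x_j''\min\{y_i'/x_i',\ y_j''/x_j''\}.$$
This is the $L^2(0,\infty)$ inner product of the associated functions $t\mapsto\sum_ix_i\mathbf 1\{t<y_i/x_i\}$. It therefore obeys the Cauchy–Schwarz inequality. The area below the polygonal line of $G$ is
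$$\sum_ix_i\Big(\frac{y_i}2+\sum_{j>i}y_j\Big)=\tfrac12\langle G,G\rangle.$$
Thus $\mathcal A(G)=\frac12\langle G,G\rangle+X(G)$, where $X(G)$ is the area between the polygonal line and the staircase.

The vertices of the polygonal line cut the boundary of the staircase into pieces. Suppose that piece $i$ has $n_i$ horizontal steps, so that $\sum_in_i\le d-1$. The left end of each step lies on or above edge $i$. Hence a step of width $w$ contributes at least $y_iw^2/(2x_i)$ to $X(G)$. Two applications of the Cauchy–Schwarz inequality give
$$X(G)\ge\sum_i\frac{x_iy_i}{2n_i}\ge\frac{\big(\sum_i\sqrt{x_iy_i}\big)^2}{2(d-1)}\ge\frac{\langle G,G\rangle}{2(d-1)}.$$
The last step bounds each minimum by the geometric mean. Consequently,
$$\langle G,G\rangle\le2(1-1/d)\,\mathcal A(G). \tag{14}$$

Now concatenate the pieces of $G'$ and $G''$ in order of decreasing $y_i/x_i$, starting from the sum of their corners on the vertical axis. Each piece of one staircase is thereby translated by a vertex of the other. The resulting path lies in $G'+G''$ and joins the two axes.

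The area below the merged polygonal line is
$$\tfrac12\langle G',G'\rangle+\langle G',G''\rangle+\tfrac12\langle G'',G''\rangle.$$
The area between this line and the path is $X(G')+X(G'')$. Therefore
$$\mathcal A(G'+G'')\le\mathcal A(G')+\mathcal A(G'')+\langle G',G''\rangle.$$
By the Cauchy–Schwarz inequality and (14), the last term is at most $2(1-1/d)\max\{\mathcal A(G'),\mathcal A(G'')\}$. ∎
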